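\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1.0in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Ground States of Circular Log-Gases with Two Nearly Equal Charges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the order in which the particles of a two-component log-gas sit on the unit circle, provided the charges satisfy $1<L_2/L_1\leq 1+\ep_0$ for a small absolute constant $\ep_0$. For every pair of populations, the energy is minimized by exactly one cyclic order, the balanced (Christoffel) word. We find the excess energy of every other order up to a factor $1+O(L_2/L_1-1)$, uniformly in the number of particles, and deduce that the gas is locally balanced with high probability when $\beta(L_2-L_1)^2$ is large. For integer charges and total charge tending to infinity, the zero-temperature composition is a complete devil's staircase as a function of the chemical potential, and irrational compositions give aperiodic order.
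\end{abstract}

\section{Introduction}

Place particles of two positive charges $L_1<L_2$ on a circular wire, and let them repel logarithmically. Walking once around the wire and recording the species of each particle produces a cyclic word in two letters. The two species might separate, alternate, or follow a more complicated pattern. We ask which word the gas prefers.

The question is suggested by the work of Wolff and Wells \cite{WW}. To handle several odd charges, they cut the domain of integration into pieces on which the order of those charges is fixed, and then reassemble the pieces into a Berezin integral. Their formulas give the total contribution of all the orders. Here we compare the orders with one another, in both of their ensembles:
\begin{enumerate}
\item In the \emph{Canonical Ensemble}, where both populations are prescribed, we find that the heavier particles are spread among the lighter ones as evenly as possible.
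\item In the \emph{Isocharge Grand Canonical Ensemble}, where only the total charge is prescribed, we find that at zero temperature every rational composition is stable on an interval of chemical potentials.
\end{enumerate}
All of our theorems concern the circle and assume $L_2/L_1\leq 1+\ep_0$. The constant $\ep_0$ does not depend on the number of particles, but we have not computed it. Thus we cover, for example, two consecutive odd charges which are large enough, and we make no claim about the charges $1$ and $2$.

\subsection{Historical context}

For a single species, the energy is minimized by the regular polygon; see Sandier and Serfaty \cite{SS} for the corresponding statement on the infinite line. The circular gas with charges $1$ and $2$ at $\beta=1$ was solved by Forrester \cite{Fo}. Its isocharge versions were studied by Rider, Sinclair and Xu \cite{RSX} on the line and by Shum and Sinclair \cite{ShS} on the circle, with further limit theorems in \cite{DHR}. Sinclair \cite{Si} expressed partition functions with more general integer charges as Berezin integrals, and \cite{WW} removed his restriction on the odd charges. These papers concern partition functions, populations and correlation functions, and they do not identify a preferred order.

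In the crystallization literature, B\'etermin, Kn\"upfer and Nolte \cite{BKN} find the optimal positions for several two-species chains in which the alternating order is imposed in advance. Radin \cite{Ra} obtained quasiperiodic ground states in a planar continuum model by designing short-range potentials for that purpose. We know of no earlier result which finds the optimal order, for arbitrary populations, in a gas of unequal Coulomb charges whose positions are free.

\subsection{Balanced ground states}

The pattern we find is familiar from lattice models. Hubbard \cite{Hu} and Pokrovsky and Uimin \cite{PU} found that particles on $\Z$ with a convex repulsive pair potential form balanced words. Bak and Bruinsma \cite{BB} and Aubry \cite{Au} found the resulting devil's staircase. J\k{e}drzejewski and Mi\k{e}kisz \cite{JM} treat certain pair potentials which are only almost convex.

These results do not apply to the log-gas. Once the positions are optimized, the energy is a nonlinear function of the entire word, with interactions among arbitrarily many letters at arbitrary distances. Its quadratic term in $\ep=L_2/L_1-1$ does turn out to be a convex pair interaction. However, with $n$ particles this term can separate two competing words by as little as $\ep^2n^{-4}$. A Taylor expansion alone therefore requires $\ep$ to shrink with $n$, and says nothing about the thermodynamic limit.

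Our main step is to show that two exchanges of neighboring particles, made $d$ places apart, interact with strength $O(d^{-4})$ to all orders in $\ep$. This rests on an identity special to the logarithm: in equilibrium, the square of the electric field is a sum of inverse squares.

\subsection{The two-component setup}

Let $0<L_1<L_2$ be real and put $\ep=L_2/L_1-1$. Given populations $\vec M=(M_1,M_2)$, write
\[
n=M_1+M_2,\qquad N=L_1M_1+L_2M_2,\qquad \alpha=M_2/n.
\]
Number the particles counterclockwise, so that their angles satisfy $\theta_1<\cdots<\theta_n<\theta_1+2\pi$. Put $s_k=0$ if the $k$th particle has charge $L_1$ and $s_k=1$ if it has charge $L_2$. We call $s$ the \emph{word} of the configuration, and we extend it periodically to $\Z$. The energy of the configuration and the energy of the word are
\[
H(s,\theta)=-L_1^2\sum_{1\leq j<k\leq n}(1+\ep s_j)(1+\ep s_k)\log\left|e^{i\theta_j}-e^{i\theta_k}\right|,
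\qquad H(s)=\min_\theta H(s,\theta).
\]
The canonical partition function at inverse temperature $\beta$ is a sum over the words with population $\vec M$,
\[
Z_{\vec M}=\frac{2\pi}{n}\sum_s Z_s,\qquad
Z_s=\int_{0=\theta_1<\theta_2<\cdots<\theta_n<2\pi}e^{-\beta H(s,\theta)}\,d\theta_2\cdots d\theta_n.
\]
When the numbering starts at a uniformly chosen particle, the probability $P(s)$ of the word $s$ is proportional to $Z_s$.

The isocharge ensemble fixes $N$ and gives the population $\vec M$ the weight $z_1^{M_1}z_2^{M_2}Z_{\vec M}$. We scale the fugacities as $z_j=N^{-\beta L_j^2/2}e^{\beta L_j\mu_j}$ and call $\mu=\mu_2-\mu_1$ the \emph{chemical potential}. As $\beta\to\infty$ with $N$ fixed, this ensemble concentrates on the words of total charge $N$ which minimize
\begin{equation}\label{grand}
H(s)+\tfrac12\left(L_1^2M_1+L_2^2M_2\right)\log N-\mu L_2M_2.
\end{equation}
We call these words the \emph{isocharge ground states}.

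\section{Preliminary definitions}

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute, and they may change from line to line. We write $|k|_n$ for the distance from $k$ to $n\Z$, $\|\cdot\|$ for the supremum norm, and $\tau$ for the shift $(\tau s)_k=s_{k+1}$.

\subsection{Balanced words}

A \emph{window} of length $d$ is a run $s_{k+1}\cdots s_{k+d}$. Its sum $\sigma_{k,d}$ has average $d\alpha$ over $k$, and we call the window \emph{balanced} if $|\sigma_{k,d}-d\alpha|<1$. The \emph{balanced word} of composition $\alpha$ is
\[
s^*_k=\lfloor k\alpha\rfloor-\lfloor (k-1)\alpha\rfloor.
\]
All of its windows are balanced. Conversely, suppose all windows of $s$ are balanced. Choose $k$ to maximize $s_1+\cdots+s_k-k\alpha$. Then $\sigma_{k,d}=\lfloor d\alpha\rfloor$ for every $d$, so $s$ is a rotation of $s^*$.

We measure the failure of balance at length $d$ by
\[
V_d(s)=\frac12\sum_{k=1}^n\bigl(\sigma_{k,d}-\lfloor d\alpha\rfloor\bigr)\bigl(\sigma_{k,d}-\lfloor d\alpha\rfloor-1\bigr)\geq 0.
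\]
Note that $V_d(s^*)=0$, and that at most $2V_d(s)$ of the $n$ windows of length $d$ are unbalanced. (When $d\alpha$ is an integer, use $V_d=\frac12\sum_k(\sigma_{k,d}-d\alpha)^2$.) Windows of length $1$ are always balanced. For example, if $\vec M=(5,3)$, then $s^*=00100101$, while the word $00010101$ has $V_2=0$ and $V_3=1$.

\subsection{The screened interaction}

For $t>0$ and integers $d\geq2$, define
\[
\varphi(t)=\int_0^\infty\frac{u\,e^{-2\pi tu}}{1+u^2}\,du,\qquad
\kappa_d=\varphi(d-1)-2\varphi(d)+\varphi(d+1)=\int_0^\infty\frac{4u\sinh^2(\pi u)}{1+u^2}\,e^{-2\pi du}\,du.
\]
Then $\kappa_d>0$, and $\kappa_d\sim 3/(2\pi^2d^4)$ by Watson's lemma. In particular $\kappa_d\geq cd^{-4}$. Our comparison energy is
\[
F(s)=\frac12\sum_{d\geq2}\kappa_d\sum_{k=1}^n\sigma_{k,d}^2.
\]
Since $\sum_k\sigma_{k,d}=dM_2$ depends only on the population,
\begin{equation}\label{FV}
F(s)-F(s^*)=\sum_{d\geq2}\kappa_dV_d(s).
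\end{equation}

\subsection{Exchanges}

If $s_is_{i+1}=01$, let $s^i$ be the word obtained by changing this pair to $10$ in every period. Suppose $i\not\equiv j \pmod n$ are two such places, so that $|i-j|_n\geq2$. For a function $G$ on words, put
\[
\Delta_{ij}G(s)=G\bigl((s^i)^j\bigr)-G(s^i)-G(s^j)+G(s).
\]
The exchange at $i$ adds $1$ to $\sigma_{k,d}$ if $k+d\equiv i$ and subtracts $1$ if $k\equiv i$. Expanding the squares in $F$ gives
\begin{equation}\label{DF}
\Delta_{ij}F=-\sum_{l\in\Z}\kappa_{|i-j+ln|}\leq -c\,|i-j|_n^{-4}.
\end{equation}

\section{Statement of results}

There are absolute constants $\ep_0,C_0>0$, with $C_0\ep_0\leq\frac12$, for which the following three theorems hold.

\begin{thm}\label{thm:ground}
Suppose $0<\ep\leq\ep_0$ and $M_1,M_2\geq1$. Every word $s$ with population $\vec M$ satisfies
\[
(1-C_0\ep)\sum_{d\geq2}\kappa_dV_d(s)\;\leq\;\frac{H(s)-H(s^*)}{(L_2-L_1)^2}\;\leq\;(1+C_0\ep)\sum_{d\geq2}\kappa_dV_d(s).
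\]
In particular, the energy has a unique minimizing configuration up to rotation, and its word is $s^*$.
\end{thm}

The next theorem concerns positive temperature, and is again uniform in the populations.

\begin{thm}\label{thm:temp}
Suppose $0<\ep\leq\ep_0$, $M_1,M_2\geq1$ and $\beta>0$. Let $p_d$ be the probability, in the Canonical Ensemble, that the window $s_1\cdots s_d$ is unbalanced. Then
\[
\sum_{d\geq2}\frac{p_d}{d^4}\leq\frac{C}{\beta(L_2-L_1)^2}.
\]
\end{thm}

This has content in the setting of \cite{WW}, where $\beta=1$ and the charges are integers, as soon as $L_2-L_1$ is large and at most $\ep_0L_1$.

\begin{thm}\label{thm:stair}
Suppose $L_1,L_2$ are integers with $0<\ep\leq\ep_0$. There is a continuous nondecreasing surjection $\alpha_\infty:\R\to[0,1]$ with the following properties.
\begin{enumerate}
\item Fix $\mu$, and let $N\to\infty$ through multiples of $\gcd(L_1,L_2)$. The isocharge ground states are balanced words, and their compositions converge to $\alpha_\infty(\mu)$.
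\item For each reduced fraction $p/m\in(0,1)$, the set $\{\mu:\alpha_\infty(\mu)=p/m\}$ is an interval of length
\[
(1+O(\ep))\,\frac{(L_2-L_1)^2}{L_1}\,\nu_m,\qquad\text{where}\quad \nu_m=\sum_{l\geq1}lm\,\kappa_{lm}\sim\frac{3\zeta(3)}{2\pi^2m^3}.
\]
\item The set $\{\mu:0<\alpha_\infty(\mu)<1\}$ is bounded, and the intervals in (2) cover it up to Lebesgue measure zero.
\item Each irrational composition occurs for exactly one $\mu$. For such a $\mu$, every pointwise limit of ground state words is an aperiodic sequence with all windows balanced, that is, a Sturmian sequence.
\end{enumerate}
\end{thm}

In Section \ref{sec:lemmas} we study the minimal energy as an analytic function of the individual charges. In Section \ref{sec:canonical} we use this to compare $\Delta_{ij}H$ with $\Delta_{ij}F$ and prove the first two theorems. The third is proved in Section \ref{sec:iso}.

\section{Analytic lemmas}\label{sec:lemmas}

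Let $q=(q_k)_{k\in\Z}$ be an $n$-periodic sequence of positive charges, and put $Q=q_1+\cdots+q_n$. We rescale the circle to have length $Q$ by writing $x_k=Q\theta_k/2\pi$ and $x_{k+n}=x_k+Q$. The energy is
\[
E(q,x)=-\sum_{1\leq j<k\leq n}q_jq_k\log\left(2\sin\frac{\pi(x_k-x_j)}{Q}\right).
\]
It is strictly convex modulo translation and tends to $+\infty$ when a gap closes. Thus it has a unique critical point up to translation, which we call the \emph{equilibrium}. Let $E(q)$ be the minimum, and define the renormalized energy
\[
\cE(q)=E(q)+\frac12\log\left(\frac{Q}{2\pi}\right)\sum_{k=1}^nq_k^2.
\]
For the constant sequence $\one$ we have $\cE(\one)=-\frac n2\log 2\pi$. For a word $s$ we have $H(s)=L_1^2E(\one+\ep s)$.

\subsection{Equilibrium and equioscillation}

Define
\[
f(z)=\frac\pi Q\sum_{k=1}^nq_k\cot\frac{\pi(z-x_k)}{Q},\qquad U(z)=\sum_{k\in\Z}\frac{q_k^2}{(z-x_k)^2}.
\]
Note that $f\to\mp i\pi$ as $\im z\to\pm\infty$.

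\begin{lem}\label{lem:square}
The configuration $x$ is the equilibrium if and only if
\begin{equation}\label{square}
f^2=U-\pi^2.
\end{equation}
\end{lem}

\begin{proof}
The equilibrium equations say that the constant term in the Laurent expansion of $f$ at each $x_k$ vanishes. The periodic function $f^2-U$ has at most a simple pole at $x_k$, with residue $2q_k$ times that constant term. It tends to $-\pi^2$ at $\pm i\infty$, so Liouville's theorem gives the claim.
\end{proof}

This is a computation in the style of Stieltjes. It says that $U$ has the same minimum $\pi^2$ on every gap. Such equioscillation is familiar from polarization problems on the circle \cite{ABE,FNR}. For us, its advantage is that the series $U$ converges absolutely, so the condition makes sense uniformly in $n$.

Let $B_r=\{q\in\ell^\infty(\Z;\C):\|q-\one\|<r\}$. We will decrease the absolute constant $r$ finitely many times. Any sequence $g$ of gaps near $\one$ determines points with $x_{k+1}-x_k=g_k$, up to translation, and hence a function $U$. Put $\delta=\max(\|q-\one\|,\|g-\one\|)$. For small $\delta$, for $|\re\zeta|\leq 7/8$, and for all $m,k$, we have
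\begin{equation}\label{close}
x_m+\zeta-x_k=(\zeta+m-k)(1+O(\delta)),\qquad
U(x_m+\zeta)=\frac{\pi^2}{\sin^2\pi\zeta}+O\left(\frac{\delta}{|\zeta|}+\frac{\delta}{|\zeta|^2}\right).
\end{equation}
The first estimate follows from $|x_m-x_k-(m-k)|\leq\delta|m-k|$, and the second follows by summing over $k$.

The following numbers will appear twice:
\begin{equation}\label{ad}
a_d=\frac1{\pi^2}\sum_{j\geq|d|}\frac{1}{(j+\frac12)^3},\qquad
\sum_{d\in\Z}a_d=\frac2{\pi^2}\sum_{j\geq0}\frac{1}{(j+\frac12)^2}=1,\qquad a_0>\frac8{\pi^2}>\frac45.
\end{equation}
Thus the matrix $A^0=(a_{m-k})_{m,k\in\Z}$ is within $2(1-a_0)<2/5$ of the identity as an operator on $\ell^\infty$.

\begin{lem}\label{lem:gaps}
For small $r$, there is a holomorphic map $g:B_r\to\ell^\infty$ which commutes with $\tau$, is continuous for coordinatewise convergence, and satisfies $\|g(q)-\one\|\leq C\|q-\one\|$. If $q\in B_r$ is $n$-periodic, then the points with gaps $g(q)$ satisfy $x_{k+n}=x_k+Q$ and \eqref{square}. If $q$ is also real, they form the equilibrium.
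\end{lem}

\begin{proof}
By \eqref{close} and Rouch\'e's theorem, $U'$ has exactly one zero $y_m$ in the disc $|z-x_m-\frac12|<\frac14$. The critical values $\Psi_m(q,g)=U(y_m)$ are holomorphic in $(q,g)$ and bounded uniformly in $m$. They therefore define a holomorphic map $\Psi$ into $\ell^\infty$, with $\Psi(\one,\one)=\pi^2\one$.

At $(\one,\one)$ we have $\partial U/\partial x_k=2(z-k)^{-3}$ and $y_m=m+\frac12$. With $x_m$ held fixed, a change in $g_l$ moves all the points on the far side of that gap. Summing over these points gives $\partial\Psi_m/\partial g_l=-2\pi^2a_{m-l}$. Since $A^0$ is invertible, the implicit function theorem gives a holomorphic solution $g(q)$ of $\Psi(q,g)=\pi^2\one$. It satisfies the stated bound and is unique in a fixed ball about $\one$.

By uniqueness, $g$ commutes with $\tau$ and with complex conjugation. If $q^{(i)}\to q$ coordinatewise in $B_r$, then every coordinatewise limit point of $g(q^{(i)})$ solves the equation for $q$, by dominated convergence. It therefore equals $g(q)$, which proves continuity.

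Now let $q$ be real and $n$-periodic, and put $T=x_n-x_0$. The function $U-\pi^2$ is rational of degree $2n$ in $e^{2\pi iz/T}$. Its poles are the double poles $x_k$, and its zeros are exhausted by double zeros at the real points $y_m$. It is therefore the square of a rational function $\tilde f$ which is real on $\R$ and has residues $\pm q_k$. The simple zeros and poles of $\tilde f$ interlace, so the signs agree, and we may take them positive. Hence
\[
\tilde f(z)=b+\frac{\pi}{T}\sum_{k=1}^nq_k\cot\frac{\pi(z-x_k)}{T}\qquad\text{with }b\in\R.
\]
At $i\infty$ we obtain $(b-i\pi Q/T)^2=-\pi^2$, so $b=0$ and $T=Q$. This proves \eqref{square}, and Lemma \ref{lem:square} applies. Both identities extend to complex periodic $q$ by analytic continuation in $q_1,\ldots,q_n$.
\end{proof}

From now on the gaps are $g(q)$, so that $\delta=O(r)$ in \eqref{close}.

\subsection{The gradient of the energy}

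\begin{lem}\label{lem:grad}
There is a bounded holomorphic function $\Phi$ on $B_r$, continuous for coordinatewise convergence, such that $\partial\cE/\partial q_k=\Phi(\tau^kq)$ for every $n$ and every real $n$-periodic $q\in B_r$.
\end{lem}

\begin{proof}
By \eqref{close}, $\pi^2-U(x_0+iy)=\pi^2\coth^2(\pi y)(1+O(\delta))$ for real $y\neq0$. Let $\rho(y)$ be its principal square root, and define
\begin{align*}
\Phi(q)={}&-\pi+\frac12\int_{|y|<1}\left(\rho(y)-\frac{q_0}{|y|}\right)dy
+\frac12\int_{|y|>1}\left(\rho(y)-\pi+\frac{U(x_0+iy)}{2\pi}\right)dy\\
&+\frac1{2\pi}\sum_{j\in\Z}\frac{q_j^2}{1+(x_j-x_0)^2}.
\end{align*}
The first integrand is bounded, because $U(x_0+iy)=-q_0^2/y^2+O(1)$. The second is $O(y^{-2})$, because $U(x_0+iy)=O(1/|y|)$. The terms of the sum are $O((1+j^2)^{-1})$. Boundedness, holomorphy and continuity now follow from Lemma \ref{lem:gaps} and dominated convergence.

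For real periodic $q$, consider the potential
\[
W(z)=\sum_{j=1}^nq_j\log\left|2\sin\frac{\pi(z-x_j)}{Q}\right|,
\]
which is the real part of a primitive of $f$. In equilibrium,
\begin{equation}\label{gamma}
W(z)=q_k\log|z-x_k|+\gamma_k+O(|z-x_k|^2),\qquad
\frac{\partial\cE}{\partial q_k}=-\gamma_k+\frac1{2Q}\sum_{j=1}^nq_j^2,
\end{equation}
where $\gamma_k=\sum_{j\neq k}q_j\log|e^{i\theta_j}-e^{i\theta_k}|-q_k\log(Q/2\pi)$. The second formula holds because the angles are at a critical point.

For $y>0$, \eqref{square} gives $\rho(y)=if(x_0+iy)$, so $\frac{d}{dy}W(x_0+iy)=\re\rho(y)$. Also $W(x_0+iy)-\pi y\to0$ as $y\to\infty$. Therefore
\[
-\gamma_0=-\pi+\int_0^1\left(\re\rho(y)-\frac{q_0}y\right)dy+\int_1^\infty\bigl(\re\rho(y)-\pi\bigr)\,dy.
\]
Finally, with $t_j=x_j-x_0$,
\[
\int_1^Y\re U(x_0+iy)\,dy=\sum_{j\in\Z}q_j^2\left(\frac{Y}{Y^2+t_j^2}-\frac1{1+t_j^2}\right)
\longrightarrow\frac\pi Q\sum_{j=1}^nq_j^2-\sum_{j\in\Z}\frac{q_j^2}{1+t_j^2}
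\]
as $Y\to\infty$. Since $\rho(-y)=\overline{\rho(y)}$, these formulas give $\Phi(q)=\partial\cE/\partial q_0$. The other indices follow by shifting.
\end{proof}

Integrating along the segment from $\one$ to $q$ gives
\begin{equation}\label{local}
\cE(q)=\sum_{k=1}^n\left(-\frac12\log2\pi+(q_k-1)\int_0^1\Phi\bigl(\one+t(\tau^kq-\one)\bigr)\,dt\right).
\end{equation}
This extends $\cE$ holomorphically to all $n$-periodic $q\in B_r$. After halving $r$, Cauchy's estimate for $\Phi$ gives
\begin{equation}\label{crude}
\left|\frac{\partial^2\cE}{\partial q_j\,\partial q_k}\right|\leq C\qquad\text{on }B_r,\text{ for all }n,j,k.
\end{equation}

\subsection{Decay of the Hessian}

Let $q\in B_r$ be $n$-periodic. We call an $n$-periodic sequence $\xi$ a \emph{neutral variation at $i$} if it is supported on $\{i,i+1,i+2\}+n\Z$ and
\[
\sum_{k=i}^{i+2}\xi_k=0,\qquad\sum_{k=i}^{i+2}q_k\xi_k=0.
\]
To first order, such a variation preserves both $\sum q_k$ and $\sum q_k^2$.

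\begin{lem}\label{lem:decay}
For small $r$, if $\xi$ and $\eta$ are neutral variations at $i$ and $j$ with $d=|i-j|_n\geq12$, then
\[
\left|D^2\cE(q)[\xi,\eta]\right|\leq C\,\|\xi\|\,\|\eta\|\,d^{-4}.
\]
\end{lem}

\begin{proof}
We may assume $i=0$, $0<j<n$ and $\|\xi\|,\|\eta\|\leq1$. Let $f_\xi$ and $u_k$ be the derivatives of $f$ and $x_k$ in the direction $\xi$. Since $Q$ does not vary, $u$ is $n$-periodic and $f_\xi$ decays exponentially at $\pm i\infty$. The residue of $f_\xi$ at $x_k$ is $\xi_k$.

Let $\Gamma_m=x_m+\frac14+i\R$, oriented upward. The point $x_k$ lies to its left exactly when $k\leq m$. For $z=x_m+\frac14+iy$, the distance $|z-x_k|$ is comparable to $1+|m-k|+|y|$. We have $|\cot\pi\zeta|=1$ when $\re\zeta=\frac14$. Hence \eqref{square}, \eqref{close} and the limit of $f$ at $i\infty$ give
\begin{equation}\label{fline}
f(x_m+\zeta)=\pi\cot(\pi\zeta)\,(1+O(\delta))\qquad(\re\zeta=\tfrac14).
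\end{equation}

We are free to add a constant $t$ to all the $u_k$. This adds $-tf'$ to $f_\xi$, and so adds $2\pi it$ to $\int_{\Gamma_2}f_\xi\,dz$. Choose $t$ so that this integral vanishes. By the residue theorem,
\begin{equation}\label{flux}
\frac1{2\pi i}\int_{\Gamma_m}f_\xi\,dz=\xi_0+\cdots+\xi_m\qquad(0\leq m<n).
\end{equation}
The left side is $n$-periodic in $m$, and it vanishes unless $m\equiv0$ or $1$.

\smallskip
\emph{Step 1: the displacements.} Put
\[
\omega_m=\sum_{l\in n\Z}(1+|m-l|)^{-2}\leq C(1+|m|_n)^{-2}.
\]
An elementary convolution estimate gives $\sum_k(1+|m-k|)^{-2}\omega_k\leq C\omega_m$. Differentiating \eqref{square}, we find
\begin{equation}\label{XY}
f_\xi=\frac{X+Y}{f},\qquad X(z)=\sum_{k\in\Z}\frac{q_k\xi_k}{(z-x_k)^2},\qquad Y(z)=\sum_{k\in\Z}\frac{q_k^2u_k}{(z-x_k)^3}.
\end{equation}
Because $\sum q_k\xi_k=0$ on each triple, the triple at $l\in n\Z$ contributes $O((1+|m-l|+|y|)^{-3})$ to $X$ on $\Gamma_m$. Thus $\int_{\Gamma_m}|X|\,|dz|\leq C\omega_m$. Substituting \eqref{XY} into \eqref{flux} yields
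\[
|(Au)_m|\leq C\omega_m,\qquad\text{where}\quad A_{mk}=\frac1{2\pi i}\int_{\Gamma_m}\frac{q_k^2\,dz}{(z-x_k)^3f(z)}.
\]
When $q=\one$, we have $1/f=\pi^{-1}\tan\pi z$, with residue $-\pi^{-2}$ at each half-integer. Moving the contour away from $k$ then gives $A_{mk}=a_{m-k}$. In general, \eqref{close} and \eqref{fline} give
\[
|A_{mk}-a_{m-k}|\leq C\delta\,(1+|m-k|)^{-2}.
\]
By \eqref{ad}, for small $r$ there is a sequence $\lambda$ with
\[
|(I-A)_{mk}|\leq\lambda_{m-k},\qquad \lambda_l\leq C(1+|l|)^{-2},\qquad\sum_l\lambda_l\leq\tfrac12.
\]
We invert $A$ by a standard argument for matrices with off-diagonal decay (compare \cite{Ja}). Among $p$ integers with sum $l$, one has absolute value at least $|l|/p$. The $p$-fold convolution of $\lambda$ is therefore at most $Cp^32^{-p}(1+|l|)^{-2}$ at $l$. Summing the Neumann series gives $|(A^{-1})_{mk}|\leq C(1+|m-k|)^{-2}$. Since $u$ is bounded, it follows that $|u_m|\leq C\omega_m$. Returning to \eqref{XY}, we obtain
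\begin{equation}\label{L1}
\int_{\Gamma_m}|f_\xi|\,|dz|\leq C\omega_m+C\sum_k(1+|m-k|)^{-2}|u_k|\leq C\omega_m.
\end{equation}
Define $f_\eta$ and displacements $v_k$ in the same way for $\eta$. Then \eqref{L1} holds for $f_\eta$ with $\omega_{m-j}$ in place of $\omega_m$.

\smallskip
\emph{Step 2: the Hessian as a contour integral.} In the strip between $\Gamma_2$ and $\Gamma_{n-1}$, the function $f_\xi$ has no residues. By \eqref{flux}, it has a meromorphic primitive $w$ there which tends to $0$ at both $i\infty$ and $-i\infty$. Let $w_k$ be the constant term of $w$ at $x_k$. We claim that
\begin{equation}\label{hess}
D^2\cE(q)[\xi,\eta]=-\sum_{k=j}^{j+2}\eta_kw_k.
\end{equation}
This identity uses only the supports of $\xi,\eta$ and the conditions $\sum\xi_k=\sum\eta_k=0$. Both sides are bilinear in $\xi,\eta$ and holomorphic in $q$, so it suffices to check it for real data. In that case the derivative of $W$ in the direction $\xi$ differs from $\re w$ by a constant, and $\im w$ is constant on the real axis. Differentiating the expansion in \eqref{gamma} shows that $w_k$ is the derivative of $\gamma_k$, plus a constant independent of $k$. The second formula in \eqref{gamma} now gives \eqref{hess}.

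By \eqref{square}, we can write $f=q_k/(z-x_k)+b_k(z-x_k)+O((z-x_k)^2)$, and the constant term remains zero as $q$ varies. At each pole in the strip, we therefore have
\begin{align*}
w&=-\frac{q_ku_k}{z-x_k}+w_k-b_ku_k(z-x_k)+O((z-x_k)^2),\\
f_\eta&=\frac{q_kv_k}{(z-x_k)^2}+\frac{\eta_k}{z-x_k}-b_kv_k+O(z-x_k).
\end{align*}
In the residue of $wf_\eta$, the two terms containing $b_k$ cancel, leaving $\eta_kw_k$. With $m_1=\lfloor j/2\rfloor$ and $m_2=\lfloor(j+n)/2\rfloor$, we obtain
\[
D^2\cE(q)[\xi,\eta]=\frac1{2\pi i}\left(\int_{\Gamma_{m_1}}-\int_{\Gamma_{m_2}}\right)w\,f_\eta\,dz.
\]
Both $m_1$ and $m_2$ are at distance at least $d/3$ from $n\Z$ and from $j+n\Z$. By \eqref{L1}, on each of the two lines $\sup|w|\leq\int|f_\xi|\,|dz|\leq Cd^{-2}$ and $\int|f_\eta|\,|dz|\leq Cd^{-2}$. The lemma follows.
\end{proof}

\subsection{The Hessian at equal charges}

\begin{lem}\label{lem:equal}
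If $d=j-k\not\equiv0\pmod n$, then
\[
\frac{\partial^2E}{\partial q_j\,\partial q_k}(\one)=-\frac3{2n}+\sum_{l\in\Z}\varphi(|d+ln|).
\]
\end{lem}

\begin{proof}
Use the angles as variables, and put $\theta=2\pi d/n$. The Hessian of the minimum is a Schur complement. Its $(j,k)$ entry is $-\log|2\sin(\theta/2)|-(B^TK^{-1}B)_{jk}$, where $B$ contains the mixed derivatives in angles and charges, $K$ contains the second derivatives in the angles, and $K$ is inverted on vectors with sum zero.

At the regular polygon, $B$ and $K$ are circulant with zero row sums. Their off-diagonal entries are $-\frac12\cot(\theta/2)$ and $-\frac14\csc^2(\theta/2)$. On the Fourier mode $1\leq m<n$, their eigenvalues are $\pm\frac i2(n-2m)$ and $\frac12m(n-m)$, by classical trigonometric sums (see \cite{CP}). The corresponding eigenvalue of $B^TK^{-1}B$ is
\[
\frac{(n-2m)^2}{2m(n-m)}=\frac n2\left(\frac1m+\frac1{n-m}\right)-2,
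\qquad\text{so}\qquad (B^TK^{-1}B)_{jk}=\sum_{m=1}^{n-1}\frac{\cos m\theta}m+\frac2n.
\]
Since $-\log|2\sin(\theta/2)|=\sum_{m\geq1}m^{-1}\cos m\theta$ and $n\theta\in2\pi\Z$, the entry we want equals
\[
\sum_{m\geq0}\frac{\cos m\theta}{m+n}-\frac2n=-\frac3{2n}+\frac12\int_0^1t^{n-1}\sum_{m\in\Z}t^{|m|}e^{im\theta}\,dt.
\]
Substitute $t=e^{-2\pi y/n}$ and apply Poisson summation. The last term becomes
\[
\sum_{l\in\Z}\int_0^\infty\frac{y\,e^{-2\pi y}}{y^2+(d+ln)^2}\,dy=\sum_{l\in\Z}\varphi(|d+ln|).\qedhere
\]
\end{proof}

\section{Canonical ensemble}\label{sec:canonical}

Write $\cE_\ep(s)=\cE(\one+\ep s)$. The difference $H(s)-L_1^2\cE_\ep(s)$ depends only on the population of $s$.

\subsection{The interaction of two exchanges}

\begin{lem}\label{lem:exchange}
There are absolute constants $\ep_0,C_0>0$ such that, for $0<\ep\leq\ep_0$, every word $s$, and every pair of places at which $\Delta_{ij}$ is defined,
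\[
\left|\Delta_{ij}\cE_\ep(s)-\ep^2\Delta_{ij}F(s)\right|<C_0\,\ep^3\,|\Delta_{ij}F(s)|.
\]
\end{lem}

\begin{proof}
Put $d=|i-j|_n$. By \eqref{local}, the function $D(\ep)=\Delta_{ij}\cE_\ep(s)$ is holomorphic in the disc $|\ep|<r/2$. We claim that, throughout this disc,
\begin{equation}\label{Dbound}
|D(\ep)|\leq C|\ep|^2d^{-4}.
\end{equation}
For $d<12$, perform both exchanges along straight segments and use \eqref{crude}.

For $d\geq12$, we perform each exchange along a circular arc, with the help of a third particle. The triples $(0,1,s_{i+2})$ and $(1,0,s_{i+2})$ have the same sum and the same sum of squares. They are therefore joined by an arc $v(t)\in\R^3$, $0\leq t\leq1$, on which both quantities are constant, with $\|v\|<2$ and $\|v'\|\leq3$. Give the particles $i,i+1,i+2$ the charges $1+\ep v_k(t)$. Then $\ep v'(t)$ is a neutral variation at $i$, even for complex $\ep$, because $\sum v_k'=\sum v_kv_k'=0$. Use a second arc $\tilde v(\tilde t)$ at $j$, and let $q(t,\tilde t)\in B_r$ be the resulting charges. Then
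\[
D(\ep)=\int_0^1\!\!\int_0^1D^2\cE\bigl(q(t,\tilde t)\bigr)\bigl[\ep v'(t),\ep\tilde v'(\tilde t)\bigr]\,dt\,d\tilde t,
\]
and Lemma \ref{lem:decay} gives \eqref{Dbound}.

The coefficient of $\ep^2$ in $D(\ep)$ is $D^2\cE(\one)[e_i-e_{i+1},e_j-e_{j+1}]$, where the $e_k$ are the coordinate vectors. These two directions preserve $Q$ and have disjoint supports, so $\cE$ may be replaced by $E$. By Lemma \ref{lem:equal} and \eqref{DF}, the coefficient is $-\sum_l\kappa_{|i-j+ln|}=\Delta_{ij}F$. Cauchy's estimate applied to \eqref{Dbound} now gives
\[
|D(\ep)-\ep^2\Delta_{ij}F|\leq C|\ep|^3d^{-4}\qquad(|\ep|\leq r/4).
\]
Since $|\Delta_{ij}F|\geq cd^{-4}$, the lemma follows.
\end{proof}

We decrease $\ep_0$ so that $C_0\ep_0\leq\frac12$, and so that the equilibrium gaps of every word lie in $[\frac12,2]$.

\subsection{The ground state}

The next lemma is a discrete form of the non-crossing argument of Aubry and Le Daeron \cite{AL}; see also Hajek \cite{Ha}. We include a proof in Appendix \ref{app}.

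\begin{lem}\label{lem:sub}
Let $G$ be a rotation-invariant real function on the words with a given population $M_1,M_2\geq1$. If $\Delta_{ij}G(s)<0$ whenever it is defined, then $s^*$ minimizes $G$.
\end{lem}

Consider the two functions
\begin{equation}\label{Gpm}
G_-=\cE_\ep-(1-C_0\ep)\,\ep^2F,\qquad G_+=(1+C_0\ep)\,\ep^2F-\cE_\ep.
\end{equation}
By Lemma \ref{lem:exchange} and \eqref{DF}, both satisfy $\Delta_{ij}G_\pm<0$. Hence $G_\pm(s)\geq G_\pm(s^*)$. By \eqref{FV} and the relation $L_1\ep=L_2-L_1$, these are the two inequalities of Theorem \ref{thm:ground}.

If $s$ is not a rotation of $s^*$, then it has an unbalanced window, so some $V_d(s)$ is positive and $H(s)>H(s^*)$. Each word has a unique equilibrium up to rotation. This proves Theorem \ref{thm:ground}.

\subsection{Positive temperature}

Put $b=\beta L_1^2$. If $b<1$, Theorem \ref{thm:temp} is trivial, so assume $b\geq1$. Up to a factor which depends only on the population, $Z_s$ equals
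\[
\tilde Z_s=\int e^{-bE(q,x)}\,dg_1\cdots dg_{n-1},\qquad q=\one+\ep s,
\]
where the integral runs over positive gaps with sum less than $Q$. Let $\bar g_k\in[\frac12,2]$ be the equilibrium gaps of $s$.

The gradient of the energy vanishes at equilibrium. Thus $E(q,x)-E(q)$ is the sum, over all pairs, of the remainders in the first-order Taylor expansions of the pair energies. By convexity, each remainder is nonnegative.

For an upper bound on $\tilde Z_s$, keep only the pairs $(k,k+1)$ with $1\leq k<n$. The function $\log g-\log\sin(\pi g/Q)$ is convex on $(0,Q)$, and $q_kq_{k+1}\geq1$. Therefore
\[
E(q,x)-E(q)\geq\sum_{k=1}^{n-1}\left(\frac{g_k}{\bar g_k}-1-\log\frac{g_k}{\bar g_k}\right).
\]
By Stirling's formula, $\int_0^\infty e^{-b(t-1-\log t)}\,dt\leq Cb^{-1/2}$. Hence $\tilde Z_s\leq(Cb^{-1/2})^{n-1}e^{-bE(q)}$.

For a lower bound, fix $x_1$ and let each other particle move at most $b^{-1/2}/8$ from equilibrium. All gaps remain at least $\frac14$, so the pair $(j,k)$ has second derivative $O(|j-k|_n^{-2})$. Thus $E(q,x)-E(q)\leq Cn/b$ on this region, and $\tilde Z_s\geq(cb^{-1/2})^{n-1}e^{-bE(q)}$.

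Applying the upper bound to $s$ and the lower bound to $s^*$, we get
\[
P(s)\leq \tilde Z_s/\tilde Z_{s^*}\leq C^ne^{-\beta(H(s)-H(s^*))}.
\]
There are at most $2^n$ words, so Jensen's inequality gives $\beta\,\mathbb E[H(s)-H(s^*)]\leq Cn$. By rotation invariance, $np_d\leq2\,\mathbb E[V_d]$. The lower bound in Theorem \ref{thm:ground}, together with $\kappa_d\geq cd^{-4}$, now proves Theorem \ref{thm:temp}.

\section{Isocharge grand canonical ensemble}\label{sec:iso}

\subsection{Energy per particle}

Call a function $G$ on words of all lengths \emph{local} if $G(s)=\sum_{k=1}^n\phi(\tau^ks)$ for some continuous $\phi:\{0,1\}^\Z\to\R$. The function $\cE_\ep$ is local by \eqref{local} and Lemma \ref{lem:grad}, and $F$ is local because $\sum d^2\kappa_d<\infty$. For local $G$, the quantity $\bar G(\alpha)=G(s^*)/n$ depends only on the rational number $\alpha$.

\begin{lem}\label{lem:convex}
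If $G$ is local and is minimized by $s^*$ for every population, then $\bar G$ extends to a continuous convex function on $[0,1]$.
\end{lem}

\begin{proof}
Let $\alpha_1,\alpha_2,t\in[0,1]$ be rational, and let $n$ be large and suitably divisible. Join $tn$ letters of the balanced word of composition $\alpha_1$ to $(1-t)n$ letters of the balanced word of composition $\alpha_2$. Since $\phi$ is uniformly continuous, the resulting word has
\[
G=tn\,\bar G(\alpha_1)+(1-t)n\,\bar G(\alpha_2)+o(n).
\]
This is at least $n\bar G(t\alpha_1+(1-t)\alpha_2)$. So $\bar G$ is bounded and convex on the rationals, and it extends to a continuous convex function on $(0,1)$. When $\alpha$ is near $0$ or $1$, all but a small proportion of the windows of any fixed length consist of the majority letter. This gives continuity at the endpoints.
\end{proof}

For the comparison energy, $\bar F(\alpha)=\frac12\sum_{d\geq2}\kappa_d\,\psi(d\alpha)$, where $\psi$ is the piecewise linear function with $\psi(m)=m^2$ for $m\in\Z$. As in \cite{BB}, its second derivative on $(0,1)$ is the finite, purely atomic measure
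\[
\nu=\sum_{d\geq2}d\,\kappa_d\sum_{p=1}^{d-1}\delta_{p/d}.
\]
This measure gives mass $\nu_m$ to each reduced fraction with denominator $m$.

Now define
\[
e(\alpha)=L_1^2\,\bar\cE_\ep(\alpha)+\tfrac12\bigl(L_1^2(1-\alpha)+L_2^2\alpha\bigr)\log(2\pi L_1).
\]
Lemma \ref{lem:convex} applies to both functions $G_\pm$ in \eqref{Gpm}. It follows that $e$ extends to a continuous convex function on $[0,1]$, and that, as measures on $(0,1)$,
\begin{equation}\label{e2}
(1-C_0\ep)(L_2-L_1)^2\,\nu\;\leq\;e''\;\leq\;(1+C_0\ep)(L_2-L_1)^2\,\nu.
\end{equation}

\subsection{The staircase}

By Theorem \ref{thm:ground}, every isocharge ground state is a balanced word (possibly a constant one). Put $\ell(\alpha)=L_1+(L_2-L_1)\alpha$, so that $N=n\ell(\alpha)=L_1Q$. At the balanced word of composition $\alpha$, the quantity \eqref{grand} equals $N\,R_\mu(\alpha)$, where
\[
R_\mu(\alpha)=\frac{e(\alpha)-\mu L_2\alpha}{\ell(\alpha)}.
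\]
Its one-sided derivatives are given by
\[
R_\mu'=\frac{L_1L_2}{\ell^2}\,(\Lambda-\mu),\qquad \Lambda=\frac{e'\ell-(L_2-L_1)e}{L_1L_2},\qquad d\Lambda=\frac{\ell}{L_1L_2}\,e''.
\]
By \eqref{e2}, $\Lambda$ is bounded and strictly increasing. It jumps at each rational in $(0,1)$ and nowhere else, and its total increase is the sum of its jumps. Since $L_1\leq\ell\leq L_2$, the jump at a reduced fraction $p/m$ is $(1+O(\ep))(L_2-L_1)^2\nu_m/L_1$.

It follows that $R_\mu$ has a unique minimizer $\alpha_\infty(\mu)$, and that $\alpha_\infty$ is the generalized inverse of $\Lambda$. It is a continuous nondecreasing surjection, equal to $0$ for $\mu\leq\Lambda(0+)$ and to $1$ for $\mu\geq\Lambda(1-)$. Between these values, its intervals of constancy are the jumps of $\Lambda$. This proves (2), (3) and the first statement in (4).

As $N\to\infty$ through multiples of $\gcd(L_1,L_2)$, the compositions allowed by $L_1M_1+L_2M_2=N$ become dense in $[0,1]$. Since $R_\mu$ is continuous with a unique minimizer, the compositions of the ground states converge to $\alpha_\infty(\mu)$. This proves (1).

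Finally, any pointwise limit of ground state words satisfies $|\sigma_{k,d}-d\alpha_\infty(\mu)|\leq1$ for all $k,d$. When $\alpha_\infty(\mu)$ is irrational, the inequality is strict. The limit then has an irrational frequency of ones, so it is not periodic. This completes the proof of Theorem \ref{thm:stair}.

\appendix

\section{Appendix}\label{app}

We prove Lemma \ref{lem:sub}. A \emph{height function} is a map $h:\Z\to\Z$ with increments $s_k=h_k-h_{k-1}\in\{0,1\}$ and $h_{k+n}=h_k+M_2$. We regard $G$ as a function of $h$ through its increments. Height functions are closed under the pointwise maximum $\vee$ and minimum $\wedge$. The exchange at $i$ adds $1$ to $h$ on $i+n\Z$.

First, if $h\leq h'$ and $h\neq h'$, then some exchange applied to $h$ keeps it below $h'$. To see this, choose $i$ to minimize $h_i-i\alpha$ among the indices with $h_i<h_i'$. If $s_i=1$, then $i-1$ would be such an index with a smaller value. If $s_{i+1}=0$, the same would be true of $i+1$. Hence $s_is_{i+1}=01$, and the exchange at $i$ is the one we need.

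Next, let $h$ and $h'$ be incomparable. By the first step, there are nontrivial chains of exchanges
\[
h\wedge h'=a^0<a^1<\cdots<a^p=h,\qquad h\wedge h'=b^0<b^1<\cdots<b^{p'}=h'.
\]
The two chains act on disjoint sets of places. So the height functions $a^k\vee b^l=a^k+b^l-a^0$ form a rectangular grid in which each elementary square is a pair of exchanges. Summing $\Delta_{ij}G<0$ over the squares gives
\[
G(h\vee h')+G(h\wedge h')<G(h)+G(h').
\]
Therefore any two minimizers of $G$ are comparable.

If $h$ is a minimizer, then so is $k\mapsto h_{k+d}-m$ for all integers $d$ and $m$. Thus $\sigma_{k,d}-m$ cannot take both signs as $k$ varies. For each $d$, the window sums consequently take at most two adjacent values. Their average is $d\alpha$, so every window is balanced, and the word of $h$ is a rotation of $s^*$. \qed

\end{document}
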